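# A short convergence proof for mixed equilibrium problems and optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Noor, Zainab and Liou studied a hybrid iteration in Hilbert space for a mixed equilibrium problem and countably many nonexpansive mappings. We give a short, self-contained proof of their strong convergence theorem. It uses no lemma on recursive inequalities, no preliminary boundedness or asymptotic regularity of the iterates, and no limit of the $W$-mappings. Like them, we assume that a common solution exists and that the resolvent is firmly nonexpansive. The step sizes need only satisfy $\sum\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$. Our condition on the constants, $\gamma\alpha<1+\mu\bar\gamma$, is sharp, and it corrects the original condition where that one is too permissive.

*Keywords:* Mixed equilibrium problem; Optimization problem; $W$-mapping; Nonexpansive mapping; Strong convergence

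## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [1] put minimization, variational inequalities and Nash equilibria into one form. Let $H$ be a real Hilbert space, let $\varphi:H\to\mathbb R$, and let $\Theta:H\times H\to\mathbb R$ vanish on the diagonal. The mixed equilibrium problem asks for $x\in H$ with
$$\text{MEP:}\qquad \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\quad\text{for all }z\in H.$$
We write $\Omega$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$.

Given nonexpansive mappings $T_1,T_2,\dots$ of $H$, put $\Gamma=\Omega\cap\bigcap_kF(T_k)$. Yao, Noor, Zainab and Liou [2, Theorem 3.1] proved strong convergence of a hybrid iteration to the solution of
$$\text{OP:}\qquad \min_{x\in\Gamma}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).$$
Here $A$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, and $h'=\gamma f$ for an $\alpha$-contraction $f$. Their proof has five steps. It relies on the lemmas of Suzuki [3] and Xu [4], on the limit $W$-mapping of Shimoji and Takahashi [5], and on an argument of Ceng and Yao [6].

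Other routes are known for related schemes. Aoyama and Kimura [7] recover a $W$-mapping theorem of Iemoto and Takahashi [8] by reducing it to a convergence theorem for Halpern's iteration. Maingé [9] introduced the idea of examining the indices at which the distance to the expected limit fails to decrease. Scalar lemmas in this spirit appear in [10] and [11, Lemma 3.1]. Aoyama and Toyoda [12] use the idea for strongly nonexpansive sequences: they prove boundedness, then convergence of the distance by Maingé's lemma, and then that the limit is zero by Xu's lemma.

The closest work on $W$-mappings is the recent preprint [13]. Its Theorem 3.1 sums a one-level descent estimate into a weighted inequality that controls each $T_k$ separately. Our estimate (3) is of this one-level kind, used without summation, and we claim no novelty for it. We have seen only excerpts of that part of [13], so we cannot compare with its convergence proof.

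Our simplification is in the convergence argument. We estimate the distance $d_n$ from the $n$th iterate to the solution, rather than its square, and obtain a single inequality, (8). One subsequence argument then shows that, for each $\varepsilon>0$, there is $\delta>0$ with
$$d_{n+1}\le\max\{\varepsilon,\ d_n-\delta\alpha_n\}\quad\text{for all large }n.$$
Convergence is immediate from $\sum\alpha_n=\infty$. There is no boundedness step, no case distinction and no scalar lemma. The choice of indices adapts Maingé's idea. Dividing the descent term by $\alpha_n$ is a device we recall from work on split feasibility problems, such as [14].

One hypothesis of [2] needs correction. Its bound $\gamma\alpha<(1+\mu)\bar\gamma$ implies ours when $\bar\gamma\le1$. When $\bar\gamma>1$, it also admits values for which the iteration diverges. We prove the theorem for exactly those constants for which it is true (Remark 3.1).

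## 2. Preliminaries

We use three textbook facts: Banach's contraction principle, weak sequential compactness of balls in $H$, and the properties of the metric projection $P_C$ onto a nonempty closed convex set $C$. Namely, $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in C$.

Fix $r>0$ and a differentiable function $K:H\to\mathbb R$, and set
$$\Phi_x(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle .$$
The resolvent $S_r$ sends $x$ to the solution $y$ of the auxiliary problem $\Phi_x(y,z)\ge0$ for all $z\in H$. The theorem of [2] carries the following proviso, which is our only assumption on $\Theta$, $\varphi$ and $K$.

**(S)** $S_r$ is a firmly nonexpansive mapping of $H$ into itself, that is, $\|S_rx-S_ry\|^2\le\langle S_rx-S_ry,x-y\rangle$ for all $x,y\in H$.

Under (S), $S_r$ is nonexpansive. Also $F(S_r)=\Omega$, because the last term of $\Phi_x(y,z)$ vanishes when $y=x$.

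The next lemma is classical; its second part is Browder's demiclosedness principle.

**Lemma 2.1.** *Let $T:H\to H$ be nonexpansive. Then $F(T)$ is closed and convex. If $z_n\rightharpoonup w$ and $z_n-Tz_n\to0$, then $Tw=w$.*

**Proof.** For each $y$, the function $\psi_y(z)=\|z-Ty\|^2-\|z-y\|^2$ is continuous and affine. It is nonpositive on $F(T)$, and $\psi_z(z)\le0$ forces $Tz=z$. Hence $F(T)=\bigcap_y\{\psi_y\le0\}$ is closed and convex. In the second assertion, $\{z_n\}$ is bounded and $\|z_n-Tw\|\le\|z_n-Tz_n\|+\|z_n-w\|$. So $\psi_w(w)=\lim\psi_w(z_n)\le0$. $\square$

## 3. Iterative scheme and strong convergence

Let $T_1,T_2,\dots:H\to H$ be nonexpansive and let $\lambda_1,\lambda_2,\ldots\in(0,1)$. The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{1}$$

**Lemma 3.1.** *Assume (S) and let $p\in\Gamma$. For any sequence $\{x_n\}$ in $H$, put $y_n=S_rx_n$ and $v_n=W_ny_n$. Then*
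$$\ell_n:=\|x_n-p\|-\|v_n-p\|\ge0.\tag{2}$$
*If $x_n\rightharpoonup w$ and $\ell_n\to0$ along an infinite set of indices, then $w\in\Gamma$ and $v_n-x_n\to0$ along that set.*

**Proof.** Put $z_{n,k}=U_{n,k}y_n$ and $D_{n,k}=\|y_n-p\|^2-\|z_{n,k}-p\|^2$. Apply the identity
$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2$$
to (1), and use $\|T_kz_{n,k+1}-p\|\le\|z_{n,k+1}-p\|$. This gives
$$D_{n,k}\ge\lambda_kD_{n,k+1}+\lambda_k(1-\lambda_k)\|T_kz_{n,k+1}-y_n\|^2\qquad(1\le k\le n).\tag{3}$$
Since $D_{n,n+1}=0$, every $D_{n,k}$ is nonnegative. By (S), $\|x_n-p\|^2-\|y_n-p\|^2\ge\|x_n-y_n\|^2$, so
$$\|x_n-p\|^2-\|v_n-p\|^2\ge\|x_n-y_n\|^2+D_{n,1}.$$
This proves (2).

Along the given indices the left side tends to $0$. Hence $x_n-y_n\to0$ and $D_{n,1}\to0$. By (3) and induction on $k$, we get $D_{n,k}\to0$ and $T_kz_{n,k+1}-y_n\to0$ for each fixed $k$. Therefore
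$$z_{n,k}-y_n=\lambda_k(T_kz_{n,k+1}-y_n)\to0\quad\text{for each }k.$$
The case $k=1$ gives $v_n-x_n\to0$. Moreover, $z_{n,k+1}\rightharpoonup w$ and $z_{n,k+1}-T_kz_{n,k+1}\to0$. Lemma 2.1, applied to each $T_k$ and to $S_r$, gives $w\in\Gamma$. $\square$

**Algorithm 3.1** ([2]). Let $\mu,\gamma>0$ and $u\in H$. Let $f:H\to H$ be a contraction with coefficient $\alpha\in(0,1)$. Let $A$ be a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$. Given $\alpha_n>0$, $\beta_n\in[0,1)$ and any $x_1\in H$, define
$$\begin{cases}y_n=S_rx_n,\\ x_{n+1}=\alpha_n\big(u+\gamma f(x_n)\big)+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)W_ny_n.\end{cases}\tag{4}$$

**Theorem 3.1.** *Assume (S), $\Gamma\ne\emptyset$, and*
$$\gamma\alpha<1+\mu\bar\gamma,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{1-\beta_n}\to0.\tag{5}$$
*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to the unique $p\in\Gamma$ satisfying*
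$$\langle u+\gamma f(p)-(I+\mu A)p,\ z-p\rangle\le0\quad\text{for all }z\in\Gamma.\tag{6}$$
*If $A$ is self-adjoint and $h'=\gamma f$, then $p$ is the unique solution of OP.*

The conditions $\alpha_n\to0$ and $\limsup\beta_n<1$ of [2] imply the last condition in (5). The further assumptions $\liminf\beta_n>0$ and $\sup\lambda_k<1$ made there are not needed.

**Proof.** **Step 1. The point $p$.** Put $B=I+\mu A$, choose $m$ with $\gamma\alpha<m<1+\mu\bar\gamma$, and let $c=m-\gamma\alpha>0$. As in [15], we expand the square: for $t\ge0$,
$$\|x-tBx\|^2\le\big(1-2t(1+\mu\bar\gamma)+t^2\|B\|^2\big)\|x\|^2.$$
Hence there is $\tau\in(0,1/m)$ with
$$\|I-tB\|\le1-tm\qquad(0\le t\le\tau).\tag{7}$$
By Lemma 2.1, $\Gamma$ is closed and convex. By (7), the mapping
$$x\mapsto P_\Gamma\big((I-\tau B)x+\tau(u+\gamma f(x))\big)$$
is a contraction with coefficient $1-\tau c$. Its fixed points are exactly the points of $\Gamma$ satisfying (6), so $p$ exists and is unique. Put $g=u+\gamma f(p)-Bp$.

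If $A$ is self-adjoint and $h'=\gamma f$, the objective $\Psi$ of OP has gradient $Bx-u-\gamma f(x)$, which is strongly monotone with constant $c$. Thus $\Psi(z)\ge\Psi(p)-\langle g,z-p\rangle+\frac c2\|z-p\|^2$. By (6), $p$ is the unique minimizer of $\Psi$ on $\Gamma$.

**Step 2. The distance estimate.** Let $v_n$ and $\ell_n$ be as in Lemma 3.1, and put $d_n=\|x_n-p\|$ and $t_n=\alpha_n/(1-\beta_n)$. We consider only $n$ so large that $t_n\le\tau$. Rewrite (4) as
$$x_{n+1}-p=\beta_n(x_n-p)+\alpha_n\gamma\big(f(x_n)-f(p)\big)+(1-\beta_n)(I-t_nB)(v_n-p)+\alpha_ng.$$
By (7), the first three terms have total norm at most
$$(\beta_n+\alpha_n\gamma\alpha)d_n+(1-\beta_n-m\alpha_n)(d_n-\ell_n)=d_n-\alpha_n\big[cd_n+(t_n^{-1}-m)\ell_n\big].$$
When $d_{n+1}>0$, take the inner product with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$ to obtain
$$d_{n+1}\le d_n-\alpha_n\big[cd_n+(t_n^{-1}-m)\ell_n-\langle g,e_n\rangle\big].\tag{8}$$

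**Step 3. Convergence.** Fix $\varepsilon>0$. We claim that
$$d_{n+1}\le\max\{\varepsilon,\ d_n-\tfrac12c\varepsilon\alpha_n\}\quad\text{for all large }n.\tag{9}$$
Suppose that the inequality fails on an infinite set $J$. For $n\in J$ we have $d_{n+1}>\varepsilon$ and, by (8),
$$cd_n+(t_n^{-1}-m)\ell_n<\tfrac12c\varepsilon+\langle g,e_n\rangle.\tag{10}$$
Both terms on the left are nonnegative, the right side is bounded, and $t_n^{-1}\to\infty$. So, along $J$, $\{x_n\}$ is bounded and $\ell_n\to0$. Shrinking $J$, we may assume that $x_n\rightharpoonup w$ along $J$.

Lemma 3.1 gives $w\in\Gamma$ and $v_n-x_n\to0$ along $J$. Since $\alpha_n\le t_n\to0$, also
$$x_{n+1}-x_n=(1-\beta_n)(v_n-x_n)+\alpha_n\big(u+\gamma f(x_n)-Bv_n\big)\to0\quad\text{along }J.$$
By (6), $\langle g,x_{n+1}-p\rangle\to\langle g,w-p\rangle\le0$ along $J$. Because $d_{n+1}>\varepsilon$ on $J$, we conclude that
$$\liminf_{n\in J}d_n\ge\varepsilon\qquad\text{and}\qquad\limsup_{n\in J}\langle g,e_n\rangle\le0.$$
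Now (10) yields $c\varepsilon\le\frac12c\varepsilon$, which is absurd. This proves (9).

Since $d_n\ge0$ and $\sum\alpha_n=\infty$, the inequality $d_{n+1}\le d_n-\frac12c\varepsilon\alpha_n$ fails infinitely often. So (9) gives $d_N\le\varepsilon$ for arbitrarily large $N$, and then keeps $d_n\le\varepsilon$ for all $n\ge N$. Thus $x_n\to p$, and $\|y_n-p\|\le d_n\to0$. $\square$

The two corollaries of [2] follow.

**Corollary 3.1.** *Assume (S), (5) and $\Omega\neq\emptyset$. Let $A$ be self-adjoint and $h'=\gamma f$. With $W_n$ replaced by $I$ in (4), $\{x_n\}$ and $\{y_n\}$ converge strongly to the minimizer of the objective of OP over $\Omega$.*

**Proof.** Take $T_k=I$ for every $k$. $\square$

**Corollary 3.2.** *Assume (5) and $\bigcap_kF(T_k)\ne\emptyset$. Let $A$ be self-adjoint and $h'=\gamma f$. With $y_n=x_n$ in (4), $\{x_n\}$ converges strongly to the minimizer of the objective of OP over $\bigcap_kF(T_k)$.*

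**Proof.** Take $\Theta=0$, $\varphi=0$ and $K=\frac12\|\cdot\|^2$, so that $S_r=I$. $\square$

We end with two remarks on the hypotheses of [2]. Neither is used above.

**Remark 3.1.** The bound $\gamma\alpha<1+\mu\bar\gamma$ cannot be weakened. Suppose that $\gamma\alpha\ge1+\mu\bar\gamma$. Take $H=\mathbb R$, $\Theta=0$, $\varphi=0$, $K(x)=x^2/2$, $T_k=I$, $Ax=\bar\gamma x$, $f(x)=\alpha x$, $u=1$ and $x_1=0$. These data meet the other hypotheses of [2], and (4) becomes
$$x_{n+1}=x_n+\alpha_n\big(1+(\gamma\alpha-1-\mu\bar\gamma)x_n\big).$$
By induction, $x_n\ge0$ and $x_{n+1}\ge x_n+\alpha_n$, so $x_n\to\infty$.

The proof in [2] works with the bound $(1+\mu)\bar\gamma$, while our copy of its statement reads $1+\mu$. Under either reading, Theorem 3.1 covers every admitted value of $\gamma\alpha$ below $1+\mu\bar\gamma$, and this example refutes every other admitted value.

Self-adjointness of $A$, which [2] uses in its proof, is needed for the assertion about OP. Indeed, let $\Gamma=H=\mathbb R^2$, $f=0$, $\mu=1$ and $A=I+R$, where $R$ is rotation by a right angle. The limit is then $(2I+R)^{-1}u$, whereas the minimizer is $u/2$.

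**Remark 3.2.** Condition (S) includes the requirement that $S_r$ be well defined. That requirement also follows from the other assumptions of [2], which include these:

- $\Theta(x,y)+\Theta(y,x)\le0$;
- $\Theta$ is upper semicontinuous in its first variable and convex in its second;
- $\varphi$ is convex and lower semicontinuous;
- $K$ is strongly convex with constant $\sigma>0$, and $K'$ is sequentially weak-to-strong continuous.

The last assumption forces $\dim H<\infty$, since an infinite orthonormal sequence $\{b_j\}$ would give $\sigma\le\langle K'(b_j)-K'(0),b_j\rangle\to0$. Theorem 3.1 has no such restriction.

Fix $x$ and consider the closed sets $E(z)=\{y:\Phi_x(y,z)\ge0\}$. Since $\Phi_x(y,\cdot)$ is convex and vanishes at $y$, the convex hull of any points $z_1,\dots,z_j$ lies in $\bigcup_iE(z_i)$. If $\xi$ is a subgradient of $\Theta(x,\cdot)+\varphi$ at $x$, then
$$\Phi_x(y,x)\le\|\xi\|\,\|y-x\|-\tfrac\sigma r\|y-x\|^2,$$
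so $E(x)$ is compact. Ky Fan's lemma [16] states that closed sets with this covering property, one of them compact, have a common point. Thus the auxiliary problem has a solution. It is unique, because any two solutions $y,y'$ satisfy
$$0\le\Phi_x(y,y')+\Phi_x(y',y)\le-\tfrac\sigma r\|y-y'\|^2.$$
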